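# Envelope Theorems for All Smooth Objectives: A Necessary and Sufficient Condition on Analytic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which analytic constraint systems make the value function of a finite dimensional nonconvex program directionally differentiable for every smooth objective. Feasible sets are assumed nonempty and uniformly compact. The derivative in a given direction exists, possibly with an infinite value, for every $C^\infty$ objective if and only if only finitely many feasible points are singular, a property defined through the distance to the feasible set. The derivative is then determined by Taylor polynomials of a fixed degree at the optimal solutions. No constraint qualification at the optimum, uniqueness of multipliers or growth condition is needed. For analytic constraints and $C^\infty$ objectives, the Mangasarian-Fromovitz condition alone gives directional differentiability with two degrees of freedom, but not with three. For Robinson stable $C^1$ constraints, we also give the necessary and sufficient condition that covers all $C^1$ objectives.

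## 1 Introduction

Envelope theorems describe how the value of an optimization problem responds to its parameters. When the choice set is fixed, or the program is concave, they hold in great generality (e.g., Milgrom and Segal [17]). When the program is nonconvex and the constraints move, the Mangasarian-Fromovitz Constraint Qualification (MFCQ) gives only bounds on the Dini derivatives of the value function (Gauvin and Dubeau [9]). The main result of Morand, Reffett and Tarafdar ([19], Theorem 7) closes the gap between these bounds by imposing the strict form of the condition (SMFCQ), under which each optimal solution has a unique multiplier. They treat further Lipschitz programs in [20].

The known ways of obtaining a directional derivative in the nonconvex case fall into four groups.

- *Unique multipliers.* See Bonnans and Shapiro ([5], Theorem 4.26) and Bai and Ye [2], who replace MFCQ by directional Robinson stability. Mao and Ye [16] study directional sensitivity in Asplund spaces.
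- *Constant rank conditions.* See Janin [13], Minchenko and Stakhovski [18], Guo, Lin, Ye and Zhang [12], and the related work in [1] and [4].
- *Second order sufficient conditions.* See Rockafellar [24], Gauvin and Janin [10], and [5].
- *Tame data.* If the constraints and the objective are both subanalytic, so is the value function, and its one-sided derivatives exist. Bolte, Pauwels and Traoré [3] develop an envelope calculus in such a setting.

The first two groups restrict the constraints at the optimal solution, and the last two restrict the objective. In economic models, however, the constraints are often given by explicit formulas, while little is known about the objective beyond its smoothness. In this paper we therefore ask which constraints yield a directional derivative for *every* smooth objective. Gould and Tolle [11] asked the analogous question about the existence of multipliers.

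We assume throughout that the feasible sets are nonempty and uniformly compact. Our main results, Theorems 14 and 15, answer the question for real analytic constraints. We define a set $\Sigma$ of singular feasible points, which depends only on the constraints, the base parameter and the direction. The directional derivative exists in $[-\infty,\infty]$ for every $C^\infty$ objective if and only if $\Sigma$ is finite. Thus arbitrary degeneracy at the optimum is harmless, provided it is isolated. For instance, it is enough that the Linear Independence Constraint Qualification (LICQ) hold at the *other* feasible points near each optimal solution. If MFCQ also holds at the optimal solutions, the derivative is finite and equals the derivative of the Lagrangian at some solution and some multiplier.

To compute $\Sigma$, and to cover the $C^1$ constraints of [19], we first develop a first order theory under Robinson stability. It rests on a condition on active sets that follows from SMFCQ, and also from constant rank. When the constraints are analytic and every feasible point is Robinson stable, the two theories fit together: all $C^1$ objectives give a directional derivative exactly when $\Sigma$ is empty, and all $C^\infty$ objectives do so exactly when $\Sigma$ is finite.

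Section 2 describes the programs and the constraint qualifications. Section 3 contains the first order results, followed by the main theorems. Section 4 gives examples, which also show the limits of the results. The appendix lists the facts we use about subanalytic sets.

## 2 Lipschitz Programs

We study the program

$$V(s)=\max_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in A\mid g(a,s)\le 0,\ h(a,s)=0\},\tag{2.0.1}$$

where $g=(g^1,\dots,g^p)$ and $h=(h^1,\dots,h^q)$. The set of optimal solutions is $A^*(s)$. A parameter $s\in S$ and a direction $x\in\mathbb R^m$ are fixed, and we put $D_t=D(s+tx)$. The following assumption is in force throughout.

**Assumption 1:**

(a) $A\subset\mathbb R^n$ and $S\subset\mathbb R^m$ are open;

(b) $g$ and $h$ are $C^1$, and $f$ is locally Lipschitz, on $A\times S$;

(c) for some $T>0$, the sets $D_t$, $0\le t\le T$, are nonempty and lie in one compact set $C\subset A$.

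The set $\Gamma=\{(a,t)\mid 0\le t\le T,\ a\in D_t\}$ is then compact. We abbreviate $f(a,s+tx)$ to $f(a,t)$, and likewise for $g$ and $h$. Put

$$Q(t)=\frac{V(s+tx)-V(s)}{t}.$$

We say that $V'(s;x)$ *exists* if $Q(t)$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. A maximum or supremum over the empty set is $-\infty$.

Let $b\in D_0$, and let $I(b)$ be its set of active inequality constraints. With all gradients evaluated at $(b,s)$, define

$$\ell^i(y)=\nabla_ag^i\cdot y+\nabla_sg^i\cdot x,\qquad \ell^h(y)=\nabla_ah\,y+\nabla_sh\,x,$$

$$Y(b)=\{y\mid \ell^i(y)\le0\text{ for }i\in I(b),\ \ell^h(y)=0\}.$$

The multipliers associated with $v\in\mathbb R^n$, and their shadow values, are

$$K(b,v)=\{(\lambda,\mu)\in\mathbb R^p_+\times\mathbb R^q\mid \operatorname{supp}\lambda\subset I(b),\ v=\lambda\nabla_ag+\mu\nabla_ah\},$$

$$\pi(\lambda,\mu)=-(\lambda\nabla_sg+\mu\nabla_sh)\cdot x.$$

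For smooth $f$, the set $K(b,\nabla_af)$ consists of the Karush-Kuhn-Tucker multipliers. The Lagrangian $L=f-\lambda g-\mu h$ satisfies $\nabla_sL\cdot x=\nabla_sf\cdot x+\pi(\lambda,\mu)$.

**Definition 1** *A point $b\in D_0$ is* stable *if there is $\kappa>0$ such that*
$$\operatorname{dist}(a,D_t)\le\kappa\,\big(|g(a,t)_+|+|h(a,t)|\big)$$
*for all $a$ near $b$ and all small $t\ge0$.*

This is Robinson stability along a ray (compare [2], Definition 3.1). It follows from MFCQ (Robinson [22]). Recall that MFCQ requires the $\nabla_ah^j$ to be linearly independent, and some $y$ to satisfy $\nabla_ah\,y=0$ and $\nabla_ag^i\cdot y<0$ for all $i\in I(b)$.

At a stable point there are $a_t\in D_t$ with $|a_t-b|=O(t)$. Every cluster point of $(a_t-b)/t$ lies in $Y(b)$, so $Y(b)\neq\emptyset$. Stability and linear programming duality give

$$\operatorname{dist}(b+ty,D_t)=o(t)\quad\text{for }y\in Y(b),\tag{2.0.2}$$

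$$\sup_{y\in Y(b)}v\cdot y=\inf_{(\lambda,\mu)\in K(b,v)}\pi(\lambda,\mu).\tag{2.0.3}$$

Both sides of (2.0.3) are attained when finite.

**Definition 2** *A set $J\subset I(b)$ is* persistent *if there are $(a_k,t_k)\in\Gamma$ with $t_k>0$, $(a_k,t_k)\to(b,0)$ and $g^i(a_k,t_k)=0$ for all $i\in J$. It is* attainable *if some $y\in Y(b)$ has $\ell^i(y)=0$ for all $i\in J$.*

*The* Persistence Constraint Qualification (PCQ) *holds at $b$ if $b$ is stable and every persistent set is attainable. It holds* relative to $v$ *if $b$ is stable and every persistent set of the form $\operatorname{supp}\lambda$, with $(\lambda,\mu)\in K(b,v)$, is attainable.*

In words, constraints that can bind together after the perturbation can also bind together in the linearized problem. By complementary slackness, a multiplier at a stable point minimizes $\pi$ over $K(b,v)$ exactly when its support is attainable. Taking for $\lambda$ the indicator of $J$ shows that PCQ holds exactly when it holds relative to every $v$.

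**Proposition 3** *Let $b$ be stable.*

*(i) If $K(b,v)$ has at most one element, PCQ holds relative to $v$.*

*(ii) Suppose that for each $J\subset I(b)$ the family $\{\nabla_ag^i(a,s),\ i\in J;\ \nabla_ah^j(a,s),\ j\le q\}$ has constant rank for $a$ near $b$, with $s$ held fixed. Then PCQ holds.*

**Proof.** A unique multiplier minimizes $\pi$, which gives (i).

For (ii), retain only a subfamily of the $h^j$ whose gradients at $b$ form a basis for the span of all of them. Since $Y(b)\ne\emptyset$, this does not change the solutions of $\ell^h=0$. The subfamily remains a basis near $b$, so the rank hypothesis is preserved.

Suppose $J$ is persistent, with sequence $(a_k,t_k)$, but not attainable. By Farkas' lemma there is $(\nu,\mu)$, with $\nu$ supported in $I(b)$ and $\nu_i\ge0$ for $i\notin J$, such that
$$\nu\nabla_ag+\mu\nabla_ah=0,\qquad c(\nu,\mu):=(\nu\nabla_sg+\mu\nabla_sh)\cdot x>0.$$
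Choose such a pair with $R=\operatorname{supp}\nu$ minimal. The linear relations among the gradients of $G=(g^R,h)(\cdot,0)$ at $b$ then form a line. Otherwise there would be a nonzero relation $(\nu',\mu')$ with $c(\nu',\mu')=0$, and necessarily $\nu'\ne0$. Adding the multiple of it of least modulus that cancels a coordinate of $\nu$ would preserve the sign conditions and shrink $R$.

By the rank theorem, $G$ maps a neighborhood of $b$ into a $C^1$ hypersurface $\{\Psi=0\}$ through the origin, with $\nabla\Psi(0)=(\nu_R,\mu)$. The mean value theorem gives $(\nu^k,\mu^k)\to(\nu_R,\mu)$ with $(\nu^k,\mu^k)\cdot G(a_k)=0$. Hence, for large $k$,
$$(\nu^k,\mu^k)\cdot(g^R,h)(a_k,t_k)=t_k\,(c(\nu,\mu)+o(1))>0.$$
But the left side is nonpositive, because $h$ and $g^J$ vanish at $(a_k,t_k)$ and $\nu_i^k>0$ for $i\in R\setminus J$. ■

SMFCQ implies MFCQ and uniqueness of the multiplier (Kyparisis [15]), so it implies PCQ relative to $\nabla_af$. Likewise, LICQ implies PCQ.

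## 3 Differentiability of the Value Function

We first treat $C^1$ constraints at stable points. We then turn to analytic constraints, for which stability can be dropped.

### 3.1 Stability Bounds

The first lemma traces a perturbed feasible point back to $D_0$. Its conclusion is a first order approximation of the kind used by Dem'yanov and Rubinov [7], and its proof is a standard viability argument. For a persistent set $J$, put
$$Y_J=\{y\mid \ell^i(y)\ge0\text{ for }i\in J,\ \ell^h(y)=0\}.$$

**Lemma 4** *Let $b$ be stable. Then each $Y_J$ is nonempty. Choose $y_J\in Y_J$ for every persistent $J$, and let $Y_0$ be the convex hull of these points. If $(a_k,t_k)\to(b,0)$ in $\Gamma$ with $t_k>0$, there are $y_k$ such that*
$$a_k-t_ky_k\in D_0,\qquad \operatorname{dist}(y_k,Y_0)\to0.$$

**Proof.** Let $(a_k,t_k)$ exhibit the persistence of $J$. Stability gives $b_k\in D_0$ with $|a_k-b_k|=O(t_k)$. Since $g^i(a_k,t_k)-g^i(b_k,0)\ge0$ for $i\in J$, and $h$ vanishes at both points, every cluster point of $(a_k-b_k)/t_k$ lies in $Y_J$.

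Fix $\varepsilon>0$. There is $\delta>0$ such that every $(a,t)\in\Gamma$ with $|a-b|<\delta$ and $0<t<\delta$ has two properties. First, its active set $J$ is persistent, because there are only finitely many index sets. Second,
$$\operatorname{dist}(a-\sigma y_J,D_{t-\sigma})\le\varepsilon\sigma\quad\text{for all sufficiently small }\sigma>0.\tag{3.1.1}$$
Indeed, inactive constraints remain inactive for small $\sigma$. The other constraints are violated by at most $\varepsilon\sigma/\kappa$ in total, by continuity of the gradients. Stability then gives (3.1.1).

Now let $(a_k,t_k)$ be any sequence as in the statement, and let $\mathbb B$ be the closed unit ball. Consider the points $(a,t)\in\Gamma$ with
$$t\le t_k,\qquad a_k-a\in(t_k-t)(Y_0+\varepsilon\mathbb B).$$
They form a nonempty compact set, and for large $k$ they all satisfy $|a-b|<\delta$ and $t<\delta$. Take one with least $t$. If $t>0$, then (3.1.1) and the convexity of $Y_0+\varepsilon\mathbb B$ give one with smaller $t$. So $t=0$. Since $\varepsilon$ was arbitrary, the lemma follows. ■

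Let $\partial f(b,s)$ be Clarke's generalized gradient [6], with elements $\xi=(\xi_a,\xi_s)$. Clarke's derivative in the direction $(y,x)$ is
$$f^o(b;y)=\max_{\xi\in\partial f(b,s)}(\xi_a\cdot y+\xi_s\cdot x).$$
In the upper bound of [19], Proposition 6, only multipliers with persistent support are needed.

**Proposition 5** *If every optimal solution is stable, then $Q$ is bounded near $0$, and for some $b\in A^*(s)$,*
$$\limsup_{t\downarrow0}Q(t)\le\sup\{\xi_s\cdot x+\pi(\lambda,\mu)\mid \xi\in\partial f(b,s),\ (\lambda,\mu)\in K(b,\xi_a),\ \operatorname{supp}\lambda\text{ persistent}\}.$$

**Proof.** By (2.0.2), $Q$ is bounded below. Take $t_k\downarrow0$ along which $Q$ tends to its upper limit, and $a_k\in A^*(s+t_kx)$ with $a_k\to b$. Then $b\in A^*(s)$. For any choice of the $y_J$, Lemma 4 gives
$$t_kQ(t_k)\le f(a_k,t_k)-f(a_k-t_ky_k,0).$$
Along a subsequence, $y_k\to y\in Y_0$. Since $f^o(b;\cdot)$ is convex,
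$$\limsup_{t\downarrow0} Q(t)\le f^o(b;y)\le\max_Jf^o(b;y_J)<\infty.$$
As $\partial f(b,s)$ is compact and convex, the minimax theorem ([23], Corollary 37.3.2) and linear programming duality give
$$\inf_{y\in Y_J}f^o(b;y)=\sup\{\xi_s\cdot x+\pi(\lambda,\mu)\mid\xi\in\partial f(b,s),\ (\lambda,\mu)\in K(b,\xi_a),\ \operatorname{supp}\lambda\subset J\}.$$
Subsets of persistent sets are persistent. Taking the infimum over each $y_J$ completes the proof. ■

### 3.2 Directional Differentiability

Recall that $f$ is *Clarke regular* at a point if its directional derivatives there exist and equal Clarke's.

**Theorem 6** *Suppose that, for each $b\in A^*(s)$, $f$ is Clarke regular at $(b,s)$ and PCQ holds at $b$ relative to $\xi_a$ for every $\xi\in\partial f(b,s)$. Then $V'(s;x)$ exists, is finite, and*
$$V'(s;x)=\max_{b\in A^*(s)}\ \max_{\xi\in\partial f(b,s)}\ \min_{(\lambda,\mu)\in K(b,\xi_a)}\{\xi_s\cdot x+\pi(\lambda,\mu)\}.\tag{3.2.1}$$

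**Proof.** For $b\in A^*(s)$ and $y\in Y(b)$, regularity and (2.0.2) give $\liminf Q\ge f^o(b;y)$. By (2.0.3),
$$\liminf_{t\downarrow0}Q(t)\ge\xi_s\cdot x+\inf_{K(b,\xi_a)}\pi\qquad\text{for all }\xi\in\partial f(b,s).\tag{3.2.2}$$
Since $Q$ is bounded, the infimum is finite and attained. It is continuous on $\partial f(b,s)$, being the support function of the polyhedron $Y(b)$. By PCQ, every multiplier appearing in Proposition 5 minimizes $\pi$. At the point $b$ of that proposition, the upper and lower bounds therefore agree. ■

For $C^1$ objectives under SMFCQ, this reduces to Theorem 7 of [19]. That theorem is printed with $f$ smooth in $s$ only, but its proof uses differentiability in $a$, and some regularity in $a$ is indispensable. With the single constraint $a=s$ and the Lipschitz objective $f=a\sin\log|a|$, LICQ holds and $V'(0;1)$ does not exist.

By Proposition 3, Theorem 6 covers both the unique multiplier formula and the constant rank formula, under our compactness and stability hypotheses. We now show that at a stable point PCQ cannot be weakened. The two lemmas below will be used again for the main theorems.

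**Lemma 7** *Suppose $b$ is stable and PCQ fails at $b$ relative to $v$. Then there are numbers $\alpha<\beta$ and linear combinations $u,\tilde u$ of the functions $g^i(\cdot,0)$, $h^j(\cdot,0)$ such that:*

*(i) $u$ and $\tilde u$ are nonpositive on $D_0$, vanish at $b$, and have gradient $v$ there;*

*(ii) $\limsup u(a)/t\le\alpha$ as $(a,t)\to(b,0)$ in $\Gamma$ with $t>0$;*

*(iii) $\tilde u(a_k)/t_k\to\beta$ for some sequence $(a_k,t_k)\to(b,0)$ in $\Gamma$ with $t_k>0$.*

**Proof.** Some $(\lambda,\mu)\in K(b,v)$ has persistent support and does not minimize $\pi$. Choose $(\lambda',\mu')\in K(b,v)$ with $\alpha=\pi(\lambda',\mu')<\beta=\pi(\lambda,\mu)$. Put $\tilde u=(\lambda g+\mu h)(\cdot,0)$ and $u=(\lambda'g+\mu'h)(\cdot,0)$. Then (i) holds. As $(a,t)\to(b,0)$,
$$u(a)=(\lambda'g+\mu'h)(a,t)+\alpha t+o(t),\qquad \tilde u(a)=(\lambda g+\mu h)(a,t)+\beta t+o(t).$$
Feasibility gives (ii), and persistence gives (iii). ■

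**Lemma 8** *Let $d\in\{1,\infty\}$ and $\alpha<\beta$, and let $U$ be an open neighborhood of $b\in D_0$. Let $u\in C^d(U)$ vanish at $b$, be nonpositive on $D_0\cap U$, and satisfy property (ii) of Lemma 7. Suppose that for every $\delta>0$ and every integer $1\le j\le d$ there are:*

*(a) a function $\Delta\in C^d(\mathbb R^n)$, compactly supported in $U\cap\{0<|a-b|<\delta\}$, with $\|\Delta\|_{C^j}<\delta$ and $u+\Delta\le0$ on $D_0\cap U$;*

*(b) a point $(a,t)\in\Gamma$ with $a\in U$, $|a-b|<\delta$, $0<t<\delta$ and $(u+\Delta)(a)\ge(\beta-\delta)t$.*

*Then there is an objective $f\in C^d(\mathbb R^n)$, independent of the parameter, with $A^*(s)=\{b\}$, $\nabla f(b)=\nabla u(b)$ and*
$$\liminf_{t\downarrow0}Q(t)\le\alpha<\beta\le\limsup_{t\downarrow0}Q(t).$$

**Proof.** Let $B(\rho)$ denote the closed ball of radius $\rho$ about $b$. Take a smooth cutoff $\psi$ with values in $[0,1]$, compactly supported in $U$ and equal to $1$ on some $B(\rho_0)$. Put $f_0=\psi u+\psi-1$. We construct functions $f_k$ that are nonpositive on $D_0$ and equal to $u$ on a ball $B(\rho_k)$, together with numbers $t_k,\sigma_k>0$.

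At stage $k$, choose $\delta_k\in(0,\rho_{k-1})$ with
$$\delta_k\le2^{-k}\min\{1,t_1,\sigma_1,\dots,t_{k-1},\sigma_{k-1}\}.$$
Let $\Delta_k$ and $(a_k,t_k)$ be given by the hypothesis for $\delta_k$ and $j=\min(k,d)$. Choose $\rho_k\in(0,\delta_k/2)$ so that $\Delta_k=0$ on $B(2\rho_k)$, and so that $u(a)\le(\alpha+\delta_k)t$ whenever $a\in D_t\cap B(2\rho_k)$ and $0<t\le\rho_k$. Let $\omega_k\ge0$ be smooth, with zero set $B(\rho_k)$ and $\|\omega_k\|_{C^k}\le\delta_kt_k$. Put
$$f_k=f_{k-1}+\Delta_k-\omega_k.$$

Then $f_k=u$ on $B(\rho_k)$, $f_k\le u$ on $B(2\rho_k)$, and $f_k<0$ on $D_0\setminus B(\rho_k)$. By compactness of $\Gamma$, $f_k$ is bounded above by a negative constant on $D_t\setminus B(2\rho_k)$ for all small $t$. So for some $\sigma_k\in(0,\rho_k)$,
$$\max_{D_{\sigma_k}}f_k\le(\alpha+\delta_k)\sigma_k,\qquad\text{while}\qquad f_k(a_k)\ge(\beta-2\delta_k)t_k.\tag{3.2.3}$$

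The $f_k$ converge in $C^d$ to a function $f$ with $f(b)=0$ and $\nabla f(b)=\nabla u(b)$. If $a\in D_0\setminus\{b\}$ and $\delta_k<|a-b|$, then $f(a)\le f_k(a)<0$. Thus $A^*(s)=\{b\}$ and $V(s)=0$. Finally $|f-f_k|\le2^{1-k}\min(t_k,\sigma_k)$, so (3.2.3) gives the conclusion. ■

**Theorem 9** *Suppose $b$ is stable and PCQ fails at $b$ relative to $v$. Then there is a $C^1$ objective with $A^*(s)=\{b\}$ and gradient $v$ at $b$ for which $V'(s;x)$ does not exist. Consequently, if every point of $D(s)$ is stable, $V'(s;x)$ exists for every $C^1$ objective if and only if PCQ holds throughout $D(s)$.*

**Proof.** Take $u$, $\tilde u$ and $(a_k,t_k)$ from Lemma 7. For large $k$ we have $\tilde u(a_k)>u(a_k)$, so $r_k=|a_k-b|>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(1/2,2)$, with $\chi(1)=1$. Put
$$\Delta_k(a)=\chi(|a-b|/r_k)\,(\tilde u-u)(a).$$
Since $\tilde u-u$ and its gradient vanish at $b$, $\|\Delta_k\|_{C^1}\to0$. The function $u+\Delta_k$ is a pointwise convex combination of $u$ and $\tilde u$, and it equals $\tilde u$ at $a_k$. So Lemma 8 applies with $d=1$. The last assertion follows from this and Theorem 6. ■

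### 3.3 Singular Points

The objective in Theorem 9 is only $C^1$. For smoother objectives, both PCQ and stability may fail at the optimum without harm. We therefore need a notion of degeneracy that does not involve multipliers.

Consider an agent with ideal point $z\in\mathbb R^n$ and objective $-|a-z|^2$. The difference quotient of this agent's value function is
$$Q_z(t)=\frac{\operatorname{dist}(z,D_0)^2-\operatorname{dist}(z,D_t)^2}{t}.$$

**Definition 10** *A point $z$* exposes *$b\in D_0$ if*
$$|a-z|^2\ge|b-z|^2+\tfrac12|a-b|^2\qquad\text{for all }a\in D_0.$$
*The point $b$ is* singular *if, for some $z$ that exposes it,*
$$\limsup_{z'\to z,\ t\downarrow0}Q_{z'}(t)>\liminf_{t\downarrow0}Q_z(t).$$
*The set of singular points is denoted by $\Sigma$.*

The set $\Sigma$ depends only on $\Gamma$. At stable points, membership in $\Sigma$ can be read from the active sets.

**Proposition 11** *If $g$ and $h$ are $C^2$ and $b$ is stable, then $b\notin\Sigma$ if and only if PCQ holds at $b$.*

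**Proof.** Suppose that $z$ exposes $b$, that $z_k\to z$ and that $t_k\downarrow0$. Then nearest points to $z_k$ in $D_{t_k}$ converge to $b$, because $\operatorname{dist}(b,D_t)\to0$ and $b$ is the only nearest point to $z$ in $D_0$. We use this in both directions.

Assume PCQ, and let $z$ expose $b$. In Lemma 4, take each $y_J$ to be a point of $Y(b)$ that attains $J$. Then $Y_0\subset Y(b)$, and (2.0.2) gives
$$\liminf_{t\downarrow0}Q_z(t)\ge\max_{y\in Y_0}2(z-b)\cdot y.$$
Let $z_k\to z$ and $t_k\downarrow0$, and let $a_k$ be nearest to $z_k$ in $D_{t_k}$. Lemma 4 gives
$$Q_{z_k}(t_k)\le\frac{|a_k-t_ky_k-z_k|^2-|a_k-z_k|^2}{t_k}=2(z_k-a_k)\cdot y_k+t_k|y_k|^2.$$
The upper limit of the right side is at most the same maximum. So $b\notin\Sigma$.

Assume PCQ fails, and take $u,\tilde u,(a_k,t_k)$ from Lemma 7. Since $u$ and $\tilde u$ are $C^2$, there is $M>0$ such that each $w\in\{u,\tilde u\}$ satisfies
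$$w(a)\ge w(a')+\nabla w(a')\cdot(a-a')-\tfrac M2|a-a'|^2\qquad(a,a'\in C).$$
Put $z=b+\nabla u(b)/(2M)$ and $z_k=a_k+\nabla\tilde u(a_k)/(2M)$, so that $z_k\to z$. For $a\in C$,
$$M(|b-z|^2-|a-z|^2)\le u(a)-\tfrac M2|a-b|^2,$$
$$\tilde u(a_k)+M(|a_k-z_k|^2-|a-z_k|^2)\le\tilde u(a).$$
The first inequality shows that $z$ exposes $b$. Applied at nearest points to $z$ in $D_t$, it also gives $\limsup Q_z(t)\le\alpha/M$. The second, applied on $D_0$, gives $Q_{z_k}(t_k)\ge\tilde u(a_k)/(Mt_k)\to\beta/M$. So $b\in\Sigma$. ■

### 3.4 Analytic Constraints

**Assumption 2:** *The compact set $\Gamma$ is subanalytic.*

This holds whenever $g$ and $h$ are real analytic. The appendix explains the word *definable* and states the facts (A1)–(A4) used below. Theorems 14 and 15 make no use of $g$ and $h$. They apply to any feasible correspondence for which $\Gamma$ is compact and subanalytic with nonempty sections, including those given by semidefinite, complementarity or integer constraints.

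A smooth objective need not be definable. We get around this by replacing it with quadratic minorants, which form a finite dimensional family. A *test* is a triple $(a,t,\varphi)$ with $(a,t)\in\Gamma$, $t>0$ and $\varphi=c-|\cdot-z|^2$, where $c\in\mathbb R$, $|z-a|\le1$ and
$$\varphi(a')\le-\tfrac12|a'-a|^2\qquad\text{for all }a'\in D_0.\tag{3.4.1}$$

**Lemma 12** *Under Assumption 2 there is a positive integer $N_0$ with the following property. Let $(a_k,t_k,\varphi_k)$ be tests, with centers $z_k$, such that*
$$t_k\to0,\quad a_k\to b\notin\Sigma,\quad z_k\to z,\quad\liminf_k\varphi_k(a_k)/t_k\ge\beta\in\mathbb R.$$
*Then $\varphi_k$ converges pointwise to $\varphi=|b-z|^2-|\cdot-z|^2$. Moreover, there are $a(t)\in D_t$ with $|a(t)-b|\le t^{1/N_0}$ for small $t$, and $\liminf_{t\downarrow0}\varphi(a(t))/t\ge\beta$.*

**Proof.** We have $\liminf\varphi_k(a_k)\ge0$ and $\varphi_k(b)\le0$, so the constants $c_k$ tend to $|b-z|^2$. Passing to the limit in (3.4.1) shows that $z$ exposes $b$.

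By (3.4.1), $c_k\le\operatorname{dist}(z_k,D_0)^2$, and hence $Q_{z_k}(t_k)\ge\varphi_k(a_k)/t_k$. As $b\notin\Sigma$, it follows that $\liminf Q_z(t)\ge\beta$. Let $a(t)$ be a nearest point to $z$ in $D_t$. Then $\varphi(a(t))=tQ_z(t)$, which gives the last claim.

The function $t\mapsto\max_{a\in D_t}\operatorname{dist}(a,D_0)$ is definable and tends to $0$. By (A3), it is at most $t^\gamma$ for small $t$, for some $\gamma\in(0,1]$ depending only on $\Gamma$. Take $b_t\in D_0$ with $|b_t-a(t)|\le t^\gamma$. Then
$$\tfrac12|b_t-b|^2\le-\varphi(b_t)\le-\varphi(a(t))+O(t^\gamma)\le O(t^\gamma).$$
Thus $|a(t)-b|=O(t^{\gamma/2})$, and any $N_0>2/\gamma$ will do. ■

The next lemma is the key step. It concerns a rate of gain achieved at distance $r$ from an isolated singular point, under a perturbation however small. Nearly the same rate can be achieved under a perturbation at least as large as a fixed power of $r$. The use of a Łojasiewicz inequality here is in the spirit of finite determinacy for isolated singularities (e.g., Kuo [14]).

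**Lemma 13** *Under Assumption 2, let $\bar b$ be an isolated point of $\Sigma$. For all large integers $N$ and all small $r>0$ the following holds. If $(a,t,\varphi)$ is a test and $\beta$ is a number with*
$$|a-\bar b|=r,\qquad t<r^N,\qquad|\beta|\le1/r,\qquad\varphi(a)\ge\beta t,$$
*then there is $(a',t')\in\Gamma$ with*
$$r^N\le t'\le r,\qquad|a'-a|\le r,\qquad\varphi(a')\ge(\beta-r)t'.$$

**Proof.** Fix $r$ so small that $\bar b$ is the only singular point within distance $r$ of $\bar b$. Call $\tau\in(0,r]$ *good* if the assertion holds with $\tau$ in place of $r^N$ in both places. If $\tau$ is good, so is every smaller positive number.

Suppose no $\tau$ is good. Then there are $\tau_k\downarrow0$, tests $(a_k,t_k,\varphi_k)$ and numbers $\beta_k$ for which the assertion fails. Along a subsequence, $a_k\to b$, $z_k\to z$ and $\beta_k\to\beta$. Since $|b-\bar b|=r$, we have $b\notin\Sigma$. Lemma 12 provides one point $(a',t')\in\Gamma$ with
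$$0<t'<r,\qquad|a'-b|<r,\qquad\lim_k\varphi_k(a')>(\beta-r)t'.$$
For large $k$, this point satisfies $\tau_k\le t'$, $|a'-a_k|\le r$ and $\varphi_k(a')\ge(\beta_k-r)t'$. This is a contradiction.

So the supremum $\tau^*(r)$ of the good numbers is positive for all small $r$. A test is described by the finite list of real variables $(a,t,z,c)$, so $\tau^*$ is definable by (A1). By (A3), $\tau^*(r)>r^N$ for large $N$ and small $r$. Hence $r^N$ is good. ■

Call $f$ *semiconvex* if it is locally the sum of a convex function and a $C^2$ function. Every $C^2$ function is semiconvex, and so is the maximum of finitely many of them. For $b\in A^*(s)$, define
$$e_N(b)=\liminf_{t\downarrow0}\frac1t\max\big\{f(a,t)-f(b,0)\ \big|\ a\in D_t,\ |a-b|\le2t^{1/N}\big\}.\tag{3.4.2}$$

**Theorem 14** *Under Assumption 2 there is an integer $N\ge2$, depending only on $\Gamma$, with the following property. Suppose that $f$ is semiconvex, that no optimal solution is an accumulation point of $\Sigma$, and that $f$ is $C^N$ near $(b,s)$ for each $b\in A^*(s)\cap\Sigma$. Then $V'(s;x)$ exists in $[-\infty,\infty]$, and*
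$$V'(s;x)=\max_{b\in A^*(s)}e_N(b).$$
*Whenever $f$ is $C^N$ near $(b,s)$, the lower limit in (3.4.2) is a limit, and it is unchanged if $f$ is replaced by its Taylor polynomial of degree $N$ at $(b,s)$.*

**Proof.** The set $\Sigma$ is definable, so it has finitely many isolated points by (A1) and (A2). Choose $N\ge\max(2,N_0)$ so that Lemma 13 holds at each of them.

We begin with the last assertion. On the set in (3.4.2), the Taylor remainder is uniformly $o(t)$. With the polynomial in place of $f$, the quotient is a definable function of $t$, or equals $-\infty$ for all small $t$. It therefore has a limit, by (A3).

Clearly $\liminf Q\ge e_N(b)$ for every $b\in A^*(s)$. Put $\Lambda=\limsup Q$. It suffices to find $b\in A^*(s)$ with $e_N(b)\ge\Lambda$, and we may assume $\Lambda>-\infty$.

Subtract a constant from $f$ so that $V(s)=0$. By semiconvexity and compactness, after dividing $f$ by a large positive constant, each $\zeta\in\Gamma$ has a vector $\xi$ with $|\xi|\le1$ and
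$$f(\zeta')\ge f(\zeta)+\xi\cdot(\zeta'-\zeta)-\tfrac12|\zeta'-\zeta|^2\qquad\text{for all }\zeta'\in\Gamma.\tag{3.4.3}$$

Take $t_k\downarrow0$ with $Q(t_k)\to\Lambda$, and $a_k\in A^*(s+t_kx)$ with $a_k\to b$. Since $Q(t_k)$ is bounded below, $f(b,0)\ge0$, so $b\in A^*(s)$. Let $\xi_k$ be the vector in (3.4.3) for $\zeta=(a_k,t_k)$. Define $\varphi_k$ and $\eta_k$ by the identity
$$\varphi_k(a)+\eta_kt-t^2=f(a_k,t_k)+\xi_k\cdot(a-a_k,\,t-t_k)-|a-a_k|^2-(t-t_k)^2.$$
By (3.4.3),
$$f(a,t)\ge\varphi_k(a)+\eta_kt-t^2+\tfrac12|a-a_k|^2\qquad\text{on }\Gamma.\tag{3.4.4}$$
The center of $\varphi_k$ is $z_k=a_k+\xi_{k,a}/2$, and $f(\cdot,0)\le0$ on $D_0$. Hence $(a_k,t_k,\varphi_k)$ is a test. Along a subsequence, $z_k\to z$ and $\eta_k\to\eta\in\mathbb R$, and
$$\varphi_k(a_k)/t_k=Q(t_k)-\eta_k+t_k\to\Lambda-\eta.$$
Fix a real number $\beta<\Lambda-\eta$. We show that $e_N(b)\ge\beta+\eta$.

*Case 1: $b\notin\Sigma$.* Take $\varphi$ and $a(t)$ from Lemma 12. Letting $k\to\infty$ in (3.4.4) gives $f(a(t),t)\ge\varphi(a(t))+\eta t-t^2$. As $|a(t)-b|\le t^{1/N}$ for small $t$, we obtain $e_N(b)\ge\beta+\eta$.

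*Case 2: $b\in\Sigma$.* Then $b$ is isolated in $\Sigma$, and (3.4.2) is a limit, so it can be computed along any sequence. Put $r_k=|a_k-b|$. If $t_k\ge r_k^N$ for infinitely many $k$, those $a_k$ are admissible in (3.4.2), and $e_N(b)\ge\Lambda$.

Otherwise Lemma 13 applies for all large $k$. It gives $(a'_k,t'_k)\in\Gamma$ with $0<t'_k\le r_k\to0$ and
$$|a'_k-b|\le2r_k\le2(t'_k)^{1/N}.$$
These points are admissible in (3.4.2). By (3.4.4),
$$f(a'_k,t'_k)/t'_k\ge\beta-r_k+\eta_k-t'_k\to\beta+\eta.$$

In both cases, letting $\beta$ increase to $\Lambda-\eta$ gives $e_N(b)\ge\Lambda$. ■

The objective in Theorem 14 may be flat to infinite order at its maximizers, and the maximizers need not be isolated. We now show that the condition on $\Sigma$ is exact.

**Theorem 15** *Under Assumption 2, the following are equivalent:*

*(a) $\Sigma$ is finite;*

*(b) for some integer $N$, $V'(s;x)$ exists in $[-\infty,\infty]$ for every $C^N$ objective;*

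*(c) $V'(s;x)$ exists in $[-\infty,\infty]$ for every $C^\infty$ objective.*

*If $\Sigma$ is infinite, (c) fails for an objective that is independent of the parameter and has a unique maximizer on $D(s)$.*

**Proof.** Theorem 14 shows that (a) implies (b), and (b) clearly implies (c). Suppose $\Sigma$ is infinite. We verify the hypotheses of Lemma 8 with $d=\infty$.

*Step 1: an analytic family of quadratic objectives.* By (A2), $\Sigma$ contains an injective definable analytic arc $b(\theta)$ with $b'(\theta)\ne0$. Each $Q_z$ has a limit at $0$, by (A3). So for each $\theta$ there are a point $z(\theta)$ exposing $b(\theta)$, real numbers $\alpha<\beta$, and $t_0>0$ such that
$$Q_{z(\theta)}(t)\le\alpha\ \text{ for }0<t\le t_0,\qquad\limsup_{z'\to z(\theta),\ t\downarrow0}Q_{z'}(t)>\beta.\tag{3.4.5}$$
By (A2), these data can be chosen definably in $\theta$, and they are then analytic on a subinterval. Shrinking that interval, we may take $z(\theta)$ bounded and $\alpha,\beta,t_0$ constant.

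A second definable choice gives $Z(\theta,\varepsilon)$ and $\tau(\theta,\varepsilon)$, for $0<\varepsilon<1$, with
$$|Z-z(\theta)|<\varepsilon,\qquad0<\tau<\min(\varepsilon,T),\qquad Q_Z(\tau)>\beta.$$
Put $R(\theta,\varepsilon)=\operatorname{dist}(Z(\theta,\varepsilon),D_0)^2$. By (A4), after translating $\theta$ and replacing $\varepsilon$ by a power of itself, $Z$ and $R$ extend analytically to a neighborhood of $(0,0)$. By continuity, $Z(\theta,0)=z(\theta)$ and $R(\theta,0)=|b(\theta)-z(\theta)|^2$. Define
$$\Phi(a,\theta,\varepsilon)=R(\theta,\varepsilon)-|a-Z(\theta,\varepsilon)|^2.$$
For $a\in D_0$ and $\varepsilon\ge0$,
$$\Phi(a,\theta,\varepsilon)\le0,\qquad\Phi(a,\theta,0)\le-\tfrac12|a-b(\theta)|^2.\tag{3.4.6}$$

*Step 2: its upper envelope.* Let $b=b(0)$. By (3.4.6), the function $\theta\mapsto\Phi(b,\theta,0)$ attains its maximum value $0$ at $\theta=0$. Its second derivative there is at most $-|b'(0)|^2<0$. By the implicit function theorem, for a small $\delta_0>0$ the function
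$$F(a,\varepsilon)=\max_{|\theta|\le\delta_0}\Phi(a,\theta,\varepsilon)$$
is analytic for $a$ in an open ball $U$ about $b$ and for $\varepsilon$ near $0$. It is nonpositive on $D_0\cap U$ when $\varepsilon\ge0$.

Put $u=F(\cdot,0)$, so that $u(b)=0$. For $a\in D_t\cap U$ and $0<t\le t_0$, (3.4.5) gives $\Phi(a,\theta,0)\le tQ_{z(\theta)}(t)\le\alpha t$. Hence $u(a)\le\alpha t$.

*Step 3: the perturbations.* Given $\delta$ and $j$, fix $\theta$ with $|\theta|<\delta_0$ such that $b(\theta)\in U\cap\{0<|a-b|<\delta\}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in that set and equal to $1$ near $b(\theta)$. Put
$$\Delta_\varepsilon=\chi\cdot(F(\cdot,\varepsilon)-u).$$
Then $\|\Delta_\varepsilon\|_{C^j}\to0$ as $\varepsilon\downarrow0$. Also $u+\Delta_\varepsilon\le0$ on $D_0\cap U$, being a pointwise convex combination of $u$ and $F(\cdot,\varepsilon)$.

Let $a_\varepsilon$ be a nearest point to $Z(\theta,\varepsilon)$ in $D_\tau$, where $\tau=\tau(\theta,\varepsilon)$. Then
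$$\Phi(a_\varepsilon,\theta,\varepsilon)=\tau Q_Z(\tau)>\beta\tau.$$
Any cluster point $a$ of $a_\varepsilon$ lies in $D_0$ and satisfies $\Phi(a,\theta,0)\ge0$. So $a_\varepsilon\to b(\theta)$, by (3.4.6). For small $\varepsilon$ we therefore have
$$(u+\Delta_\varepsilon)(a_\varepsilon)=F(a_\varepsilon,\varepsilon)>\beta\tau.$$
Lemma 8 now gives the required objective. ■

### 3.5 Lagrangian Envelopes

The next two results have hypotheses that can be checked from the gradients of the constraints. In both, $N$ is the integer of Theorem 14.

**Corollary 16** *Let $g$ and $h$ be real analytic and let $f$ be $C^N$. Suppose each optimal solution has a neighborhood in which LICQ, or merely PCQ, holds at all other points of $D(s)$. Then $V'(s;x)$ exists in $[-\infty,\infty]$. If the optimal solutions are also stable, in particular if they satisfy MFCQ, then $V'(s;x)$ is finite and*
$$V'(s;x)=(\nabla_sf-\lambda\nabla_sg-\mu\nabla_sh)(b,s)\cdot x\tag{3.5.1}$$
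*for some $b\in A^*(s)$ and some $(\lambda,\mu)\in K(b,\nabla_af(b,s))$.*

**Proof.** By Proposition 11, no optimal solution is an accumulation point of $\Sigma$. So Theorem 14 applies.

Under stability, $Q$ is bounded. Take $b$ from Proposition 5. The supremum there is the largest value of finitely many linear programs. Each is bounded above because $Y_J\neq\emptyset$, so the supremum is attained. Hence some multiplier at $b$ has $\nabla_sL\cdot x\ge V'(s;x)$. Inequality (3.2.2), whose proof did not use PCQ, gives one with $\nabla_sL\cdot x\le V'(s;x)$. A convex combination of the two satisfies (3.5.1). ■

**Corollary 17** *Let $g$ and $h$ be real analytic, let $f$ be $C^N$, and suppose $n-q\le2$. If MFCQ holds at every optimal solution, then $V'(s;x)$ exists, is finite, and satisfies (3.5.1) for some optimal solution and multiplier.*

**Proof.** MFCQ holds at all feasible points near $A^*(s)$. By Proposition 11 and Corollary 16, it suffices to show that only finitely many of these points are singular. If not, (A2) gives an analytic arc of singular points along which MFCQ holds and the active set $I$ is constant.

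Take $b$ in the interior of this arc. By Proposition 11, some $J\subset I$ is persistent at $b$, with sequence $(a_k,t_k)$, but not attainable. Since $Y(b)\ne\emptyset$, $J$ is nonempty. Let $b_k$ be a nearest point to $a_k$ on the arc. As $G=(g^I,h)$ vanishes at $(b_k,0)$,
$$G(a_k,t_k)=\nabla_aG\,(a_k-b_k)+t_k\nabla_sG\,x+o(|a_k-b_k|+t_k).$$
A cluster point of $(a_k-b_k)/t_k$ would attain $J$. Hence $t_k=o(|a_k-b_k|)$.

Along a subsequence, $(a_k-b_k)/|a_k-b_k|$ converges to a unit vector normal to the arc. By the expansion, the gradients $\nabla_ag^i$, $i\in J$, and $\nabla_ah^j$ are orthogonal to this vector. They are also orthogonal to the tangent of the arc, so they span a space of dimension at most $n-2$. By MFCQ they span a space of dimension at least $q+1$. This contradicts $n-q\le2$. ■

## 4 Examples and Applications

### 4.1 A Supplier Problem: MFCQ vs. SMFCQ

A supplier chooses a setting $a_2\in[-1,1]$, which produces the specification $\gamma(a_2)=a_2^{2j}$, where $j\ge1$ is an integer. A buyer orders the specification $s$, and any mismatch is deducted from the supplier's net transfer $a_1\ge-2$. Besides these bounds, the constraints are
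$$g^1=a_1+s-\gamma(a_2)\le0,\qquad g^2=a_1-s+\gamma(a_2)\le0.$$

Let $s=0$ and $x=1$. MFCQ holds throughout $D(0)$, and LICQ holds except at the origin. There the set $\{1,2\}$ is persistent. It is not attainable, since $\ell^1=y_1+1$ and $\ell^2=y_1-1$. Thus $\Sigma=\{0\}$. By Corollary 16, $V'(0;1)$ exists and is finite for every $C^\infty$ objective.

Some values are easy to compute. If $f=a_1+w(\gamma(a_2))$, where $w$ has Lipschitz constant less than $1$, then $A^*(0)=\{0\}$ and
$$V(t)=w(t)\qquad\text{for small }t\ge0.\tag{4.1.1}$$
Take $w(u)=cu$ with $|c|<1$. The multipliers form the segment $\lambda_1+\lambda_2=1$, so SMFCQ fails. The constant rank condition fails too, and for $j\ge2$ so do second order sufficient conditions. The bounds of [9] and [19] give only the interval $[-1,1]$, and formula (3.2.1) would give $-1$. The derivative is $c$, and (3.5.1) holds with $\lambda_2-\lambda_1=c$.

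In the direction $x=-1$, the only persistent sets at the origin are $\emptyset$ and $\{2\}$, and both are attainable. So Theorem 6 applies to every Clarke regular objective, although constant rank fails and multipliers need not be unique.

### 4.2 Sharpness of the Hypotheses

We keep the supplier problem, with $x=1$.

*The order $N$ must depend on the constraints.* Take $w(u)=\frac12u\cos\log u$, with $w(0)=0$. The objective is $C^{2j-1}$. By (4.1.1), $Q(t)=\frac12\cos\log t$, which has no limit. Hence $N\ge2j$.

*Analytic constraints cannot be replaced by $C^\infty$ constraints.* Keep this $w$ and take $\gamma(a_2)=\exp(-1/a_2^2)$, with $\gamma(0)=0$. The constraints and the objective are now $C^\infty$. As before, MFCQ holds everywhere and $\Sigma=\{0\}$. Yet $Q$ is unchanged near $0$.

*The bound $n-q\le2$ in Corollary 17 is sharp.* Return to $\gamma=a_2^2$, and add a variable $a_3\in[-1,1]$ that enters no other constraint. The constraints are polynomial and satisfy MFCQ everywhere. By Proposition 11, $\Sigma=\{(0,0)\}\times[-1,1]$. By Theorem 15, $V'(0;1)$ fails to exist for some $C^\infty$ objective with a unique maximizer.

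### 4.3 An Optimum without a Constraint Qualification

Let
$$D(s)=\{a\in\mathbb R^2\mid a_1^2-a_2^3=s,\ |a|^2\le1\},$$
with $s=0$ and $x=1$. The set $D(0)$ has a cusp at the origin, where both MFCQ and stability fail. LICQ holds at every other point of $D(0)$. By Corollary 16, $V'(0;1)$ exists in $[-\infty,\infty]$ for every $C^\infty$ objective.

Both finite and infinite values occur with the optimum at the cusp. For $f=-|a|^2$ we have $V(t)=-t$ for small $t$. For $f=-a_2$ there is no multiplier at the optimum, and $V(t)=t^{1/3}$.

## 5 APPENDIX: Subanalytic Terminology

A set is *semianalytic* if it is locally a finite union of sets given by finitely many real analytic equations and inequalities. It is *subanalytic* if it is locally the projection of a relatively compact semianalytic set. We call a set *definable* if it is globally subanalytic, that is, if it belongs to the o-minimal structure $\mathbb R_{\rm an}$. Semialgebraic sets and compact subanalytic sets are definable. A map is definable if its graph is.

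Facts (A1)–(A3) can be found in van den Dries and Miller [8].

**(A1)** A set described by a formula built from definable sets, polynomial inequalities, logical connectives and quantifiers over real variables is definable.

**(A2)** A definable family of nonempty sets has a definable selection. A definable map on an interval is analytic outside a finite set. An infinite definable set contains an injective definable analytic arc with nonzero derivative.

**(A3)** A definable function $\phi:(0,\delta)\to\mathbb R$ either vanishes near $0$, or satisfies $\phi(t)=ct^\rho(1+o(1))$ as $t\downarrow0$, with $c\ne0$ and $\rho$ rational. In particular, it has a limit in $[-\infty,\infty]$.

The last fact is the Puiseux theorem with parameters of Pawłucki [21], applied on a cell where the map is analytic.

**(A4)** Let $\Theta$ be an open interval, and let $H:\Theta\times(0,1)\to\mathbb R^k$ be bounded and definable. Then there are $\theta_0\in\Theta$ and an integer $\nu\ge1$ such that $H(\theta,\varepsilon^\nu)$ agrees, for $(\theta,\varepsilon)$ near $(\theta_0,0)$ with $\varepsilon>0$, with a map analytic in a full neighborhood of $(\theta_0,0)$.
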